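# Online Support Recovery with Nearly Optimal Memory under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholded online least squares recovers the support of a $k$-sparse regression vector in $\mathbb R^p$ under any nonsingular Gaussian design, but its guarantee requires $n\gg p$ observations and it stores $p^2$ running averages. In this paper the same guarantee is obtained in one pass from $O(k\log(ep/k))$ observations onward, with $O(pk\log(ep/k))$ stored numbers. The signal condition is unchanged, and neither bound involves the condition number. A lower bound shows that this memory is optimal for such a guarantee up to a factor $\log^3(ep/k)$. The method searches over subsets. For standardized predictors a polynomial-time method with the same signal condition is also given, which needs neither incoherence nor a sparse precision matrix.

## 1 Introduction

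When a data stream is too long to store, variables must be selected from a summary of fixed size. Consider independent observations
$$y_i=x_i^T\beta^*+\epsilon_i,\qquad x_i\sim N(0,\Sigma),\tag{1}$$
where $\beta^*\in\mathbb R^p$ has support $S$ of size $k$, and the noise is sub-Gaussian with parameter $\sigma$. Sun et al. (2018) summarize the stream by running averages of $x_ix_i^T$ and $x_iy_i$. Their method OLSth keeps the $k$ least squares coefficients of largest magnitude. Their Theorem 4.1, called the OLSth theorem below, states that if $p/n\to0$, $0<\lambda<\lambda_{\min}(\Sigma)$ and
$$\min_{l\in S}|\beta^*_l|>4\sigma\sqrt{\log p/(n\lambda)},\tag{2}$$
then $S$ is found with probability at least $1-2/p-e^{-p}$. No bound on $\lambda_{\max}(\Sigma)$ or $\|\beta^*\|$ is needed. The price is quadratic memory, which those authors identify as a weakness of their framework.

Two lines of work bear on this theorem. The first reduces the sample size. Best subset selection attains the order of (2) for every covariance once $n\gtrsim k\log(ep/k)$ (Wainwright, 2009), and this order is minimax (Gao and Aragam, 2025). Polynomial time is possible for independent predictors (Ndaoud and Tsybakov, 2020). It is also possible for standardized correlated predictors, through the debiased Lasso (Javanmard and Montanari, 2014). The methods for correlated predictors use the whole sample or its Gram matrix.

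The second line reduces the memory to $O(p)$. The support guarantee of Steinhardt et al. (2014) assumes irrepresentability, and the bounds of Shen et al. (2026) depend on ratios of restricted eigenvalues. Yang and Sun (2026) allow large sparse condition numbers but return to $O(p^2)$ memory. Sketches for sparse regression (Mai et al., 2023) preserve the loss up to a relative error. They give no saving at the threshold (2), where competing supports can differ in relative loss by only $O(\log p/n)$.

**Table 1.** Methods that attain the order of (2) with unknown covariance. Constants are omitted.

| Method | Covariance | Sample size | Memory | Polynomial time |
|---|---|---|---|---|
| OLSth | any | $n\gg p$ | $p^2$ | yes |
| Best subset | any | $k\log(ep/k)$ | $p\min(n,p)$ | no |
| Debiased Lasso | standardized, $\lambda$ fixed | $k^2\,\mathrm{polylog}\,p$ | $p\min(n,p)$ | yes |
| Theorem 4.1 below | any | $k\log(ep/k)$ | $pk\log(ep/k)$ | no |
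| Theorem 4.2 below | standardized | $k^2\log p/\lambda$ | $pk^2\log p/\lambda$ | yes |

This article shows that sample size and memory can be reduced together without restricting the covariance. To our knowledge, Theorem 4.1 is the first guarantee at the threshold (2) for arbitrary $\Sigma$ whose memory is subquadratic and independent of $n$. It is complemented by a nearly matching lower bound. Earlier lower bounds concern memory up to about $p$ in sparse problems (Steinhardt and Duchi, 2015; Garg et al., 2026), or estimation of a dense vector (Sharan et al., 2019; OpenAI, 2026). A bound of roughly $pk$ for a sparse non-Gaussian testing problem appears in arXiv:2612.42591.

Several ingredients are borrowed:

- Pairing an accurate gradient with a Hessian from few rows follows Pilanci and Wainwright (2016) and Jordan et al. (2019). Growing epochs follow Frostig et al. (2015).
- Tournaments between supports appear in Gao et al. (2023).
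- The approximate inverse is built by exponential weights (Freund and Schapire, 1999), and is related to the sequential decorrelation of Deshpande et al. (2018).
- Lemmas S2 and S3 are variants of the projection-moment and information bounds of OpenAI (2026). Lemma S4 uses the Fourier method for projections (Mattila, 2015), and the direct sum follows Bar-Yossef et al. (2004).

Section 2 fixes the notation, Section 3 describes the methods, Section 4 states the guarantees, and Section 5 discusses their limits. The proofs are in the supplementary material that follows.

## 2 Setup and Notation

Throughout, $1\le k<p$ is known. The noise variables are independent of each other and of the predictors, and $Ee^{s\epsilon_i}\le e^{s^2\sigma^2/2}$ for all $s$. Write $\|v\|_\Sigma^2=v^T\Sigma v$, and let $\|A\|_{\max}$ be the largest absolute entry of $A$. The $l$-th coordinate vector is $\mathbf 1_l$. The letters $c,C$ denote positive absolute constants that may change between lines.

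Fix a confidence parameter $u\ge\log p$ and put
$$K=k\log(ep/k)+u,\qquad \tau=\sigma\sqrt{u/(n\lambda)}.$$
The signal condition is
$$\min_{l\in S}|\beta_l^*|\ge4\tau.\tag{3}$$

### 2.1 Anchored Running Averages

For a set $J$ of observation indices and a vector $\beta$, called the anchor, let
$$\hat\Sigma_J=\frac1{|J|}\sum_{i\in J}x_ix_i^T,\qquad e_J=\frac1{|J|}\sum_{i\in J}x_i\epsilon_i,$$
$$g(\beta,J)=\frac1{|J|}\sum_{i\in J}x_i(y_i-x_i^T\beta)=\hat\Sigma_J(\beta^*-\beta)+e_J.$$
For a fixed anchor, $g$ is a running average of length $p$.

### 2.2 Memory in Bits

An *$M$-bit method* keeps a state in $\{0,1\}^M$. Each new state is an arbitrary measurable, possibly randomized, function of the time, the previous state and the current observation. The output is computed from the last state.

A model has *precision $L$* if $n$, $p$, $\lambda_{\max}(\Sigma)$, $1/\lambda$, $\|\beta^*\|$, $\sigma$ and $1/\sigma$ are all at most $2^L$.

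## 3 Methods

### 3.1 Preliminaries

Both methods follow one scheme. They differ in a block size $m$ and in three rules, Start, Refresh and Select. Let $n_j=3\cdot2^{j-1}m$ for $j\ge1$.

**Algorithm 1 (Anchored Running Averages).**

1. Store the first $3m$ observations as blocks $P_1,P_2,P_3$ of size $m$. Compute $\beta_1$ by Start.
2. From time $n_j$, maintain $g(\beta_j,(n_j,n])$. At time $n_{j+1}$, compute $\beta_{j+1}$ by applying Refresh to $\beta_j$ and this average. Discard $\beta_j$ and its average at time $n_{j+5}$.
3. To report a support at any time $n\ge48m$, take $j$ with $n_{j+4}\le n<n_{j+5}$. Apply Select to $\beta_j$ and $g(\beta_j,J_*)$, where $J_*=(n_j,n]$.

In step 3, $n_j>n/32$ and $|J_*|\ge15n/16$. Write $H=\hat\Sigma_{P_1}$ and $G=\hat\Sigma_{P_2}$. These matrices are never formed in full.

### 3.2 The OLSth Tournament

Take $m=\lceil C_0K\rceil$, with $C_0$ a large absolute constant. Start is least squares on $P_3$ over $k$-sparse vectors. Refresh returns
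$$\arg\min_{\|\beta\|_0\le k}\ \tfrac12\|\beta-\beta_j\|_H^2-g^T(\beta-\beta_j).\tag{4}$$
Select compares sets $T\ne T'$ of size $k$. With $V=T\cup T'\cup\operatorname{supp}\beta_j$, it computes
$$b^V=(\beta_j)_V+\frac{m-|V|+2}{m}\,G_{VV}^{-1}g_V.\tag{5}$$
The set $T$ *beats* $T'$ if $\sum_{l\in T}|b^V_l|>\sum_{l\in T'}|b_l^V|$. The output is the set that beats all others, if there is one. The scalar in (5) removes the leading bias of the inverse Wishart matrix.

### 3.3 Thresholding with an Approximate Inverse

Suppose $\Sigma_{ll}\le1$ for all $l$ and $\Sigma\succeq\lambda I$, with $\lambda$ known. For a small absolute constant $\gamma$, take
$$m=\lceil k^2u/(\gamma^4\lambda)\rceil,\qquad \rho=\gamma\sqrt\lambda/k,\qquad \eta=\gamma\lambda/k.$$

**Algorithm 2 (Row $a_l$ of the Matrix $A$).** Set $R=0$. For each predictor vector $x$ in $P_2$, in order:

1. Set $w_i=\sinh(\eta R_i)/\sum_{i'}\cosh(\eta R_{i'})$ for $i\le p$.
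2. If $w_l>0$ and $\|w\|_H>\rho$, set $a=1.005\,w_l\,w/\|w\|_H^2$. Otherwise set $a=0$.
3. Update $R\leftarrow R+\mathbf 1_l-xx^Ta$.

Return the average $a_l$ of the $m$ vectors $a$.

Refresh keeps the $k$ entries of $\beta_j+Ag$ of largest magnitude and sets the others to zero. Select returns their indices. Start begins at $\beta=0$ and applies Refresh repeatedly with $g=g(\beta,P_3)$. Any number of repetitions that is at least $\log_2(\sqrt m\|\beta^*\|_\infty/\sigma)$ may be used.

### 3.4 Memory and Computational Complexity

At most five averages are active at once, so the memory is $O(pm)$ and an observation costs $O(p)$ operations. Refresh is called $O(\log n)$ times after Start. The rules of Section 3.2 take $m\,p^{O(k)}$ operations and $O(p+k^2)$ work space. In Section 3.3 the rows of $A$ are recomputed one at a time, so a product $Ag$ takes $O(p^2m^2)$ operations and $O(p)$ work space.

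## 4 Theoretical Analysis

The guarantee for arbitrary covariance is given first, then the polynomial-time guarantee, and finally the lower bound.

**Theorem 4.1 (True Support Recovery for the Tournament).** *Consider model (1), and suppose $\lambda_{\min}(\Sigma_{VV})\ge\lambda>0$ whenever $|V|\le3k$. If $n\ge48\lceil C_0K\rceil$ and (3) holds, then the method of Section 3.2 outputs $S$ at time $n$ with probability at least $1-e^{-u}$. It stores $O(pK)$ numbers.*

The choices $u=\log p$ and $u=p$ give the signal conditions in parts (a) and (b) of the OLSth theorem, with smaller failure probabilities. In both cases $K\le2p$, so the requirement on $n$ is weaker than $p/n\to0$. The method does not need to know $\sigma$, $\lambda$ or the horizon.

**Remark 4.1.** For models of precision $L$, the stored numbers can be rounded to $O(L)$ bits without changing the conclusion.

The second method rests on the next proposition. It approximately inverts the population covariance from far fewer than $p$ observations, although $\Sigma^{-1}$ may be dense. The same $A$ therefore serves for the whole later stream.

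**Proposition 4.1 (Approximate Inverse).** *In the setting of Section 3.3, with probability at least $1-Ce^{-2u}$,*
$$\max_l\|a_l\|_\Sigma\le1.01/\sqrt\lambda,\qquad \|A\Sigma-I\|_{\max}\le C\gamma/k.$$

**Theorem 4.2 (True Support Recovery in Polynomial Time).** *In the setting of Section 3.3, suppose $m\le p$, $n\ge48m$ and (3) holds. Then the method outputs $S$ at time $n$ with probability at least $1-e^{-u}$. It stores $O(pk^2u/\lambda)$ numbers.*

When $m>p$, the ordinary running averages already fit in this memory.

**Theorem 4.3 (Memory Lower Bound).** *There are absolute constants $c,C$ with the following property. Let $k\le p/2$, $k\le n\le ck^2$, $L\ge C(n/k)^2\log n$ and $\sigma>0$. Suppose an $M$-bit method recovers $S$ at time $n$ with probability at least $3/4$ in every model (1) with $N(0,\sigma^2)$ noise and*
$$\frac1{8k}I\preceq\Sigma\preceq4k\,4^LI,\qquad 1\le|\beta_l^*|\le2\quad(l\in S).$$
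*Then $M\ge c\,pkL\,(k/n)^2$.*

The bound holds however small the noise is.

**Corollary 4.1 (Near Optimality).** *Let $C\log p\le k\le p/2$, $u=\log p$, $n=48\lceil C_0K\rceil$ and $L\ge C\log^2(ep/k)\log n$. Let $M^*$ be the least number of bits with which the guarantee of Theorem 4.1 can be met at time $n$ for all models of precision $L$. Then*
$$\frac{c\,pk}{\log^2(ep/k)}\le\frac{M^*}{L}\le C\,pk\log(ep/k).$$

In particular, quadratic memory is necessary when $k$ is a fixed fraction of $p$ not exceeding one half, and it is avoidable whenever $k=o(p)$.

## 5 Discussion

The guarantee of OLSth does not require the full matrix of running averages. A small stored sample describes the covariance in all sparse directions, and five vector averages carry the information in the rest of the stream.

The results have limits. Theorem 4.1 takes time exponential in $k$, whereas OLSth takes polynomial time. Theorem 4.2 restores polynomial time, but its memory depends on $\lambda$ and is quadratic in $k$. The lower bound uses very ill-conditioned designs, and it is nearly tight only when $n$ is close to the smallest value allowed by Theorem 4.1. Whether less memory suffices for much larger $n$ is not settled here. The constants were not optimized, and no experiments were run.

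## Supplementary Material: Proofs

Three published results are used.

- **Bernstein's inequality** (Vershynin, 2018, Section 2.8). An average of $N$ independent centered variables with sub-exponential norm at most $a$ has absolute value at most $Ca(\sqrt{x/N}+x/N)$, with probability at least $1-2e^{-x}$. The same proof covers martingale differences whose conditional norms are at most $a$.
- **Wishart marginals** (Muirhead, 1982, Theorem 3.2.11). If $W\sim\mathcal W_v(m,I)$, $m\ge v$, and $O$ is a fixed $v\times2$ matrix with orthonormal columns, then $(O^TW^{-1}O)^{-1}\sim\mathcal W_2(m-v+2,I)$.
- **Matrix deviation** (Liaw et al., 2017). Let $Z$ be an $m\times p$ standard Gaussian matrix, $z\sim N(0,I)$, and $\mathcal T$ a symmetric subset of the unit ball. With probability at least $1-2e^{-x}$,
$$\sup_{v\in\mathcal T}\big|\|Zv\|-\sqrt m\|v\|\big|\le C\big(E\sup_{v\in\mathcal T}z^Tv+\sqrt x\big).$$

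### S1 Proof of Theorem 4.1

Constants in this section do not depend on $C_0$. Define
$$\delta(J)=\max_{|V|\le3k}\big\|\Sigma_{VV}^{-1/2}(\hat\Sigma_J)_{VV}\Sigma_{VV}^{-1/2}-I\big\|,\qquad \zeta(J)=\max_{|V|\le3k}\big\|\Sigma_{VV}^{-1/2}(e_J)_V\big\|.$$

**Lemma S1.** *Let $|J|\ge K$ and $x\ge K$. Each of $\delta(J)$ and $\zeta(J)/\sigma$ exceeds $C(\sqrt{x/|J|}+x/|J|)$ with probability at most $e^{-x}$. Their $L^K$ norms are at most $C\sqrt{K/|J|}$.*

*Proof.* It suffices to consider $|V|=\min(3k,p)$. For each such $V$, take a $1/4$-net of the unit sphere. The nets contain at most $(ep/k)^{3k}9^{3k}\le e^{10K}$ points in total, and they determine both maxima up to a factor 2. Apply Bernstein's inequality at level $12x$ at each point. Integrating the tail gives the moment bound. ∎

**Step 1: the anchors.** Let $\Delta_j=\beta^*-\beta_j$ and $J_j=(n_j,n_{j+1}]$. Let $\mathcal E$ be the event that $\delta(P_1),\delta(P_3)\le0.01$. Comparing the objective (4) at $\beta_{j+1}$ and at $\beta^*$ gives
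$$\tfrac12\|\Delta_{j+1}\|_H^2\le\big((H-\hat\Sigma_{J_j})\Delta_j-e_{J_j}\big)^T\Delta_{j+1}.$$
Both error vectors are supported on one set of size at most $3k$. Hence, on $\mathcal E$,
$$\|\Delta_{j+1}\|_\Sigma\le3\big(0.01+\delta(J_j)\big)\|\Delta_j\|_\Sigma+3\zeta(J_j).\tag{6}$$
The same comparison for Start gives $\|\Delta_1\|_\Sigma\le3\zeta(P_3)$.

Let $\alpha_j$ be the $L^K$ norm of $\|\Delta_j\|_\Sigma1_{\mathcal E}$. This variable is independent of $\delta(J_j)$. For large $C_0$, Lemma S1 therefore gives
$$\alpha_{j+1}\le\alpha_j/2+C\sigma\sqrt{K/n_j}.$$
Since $n_{j+1}=2n_j$, induction yields $\alpha_j\le C\sigma\sqrt{K/n_j}$.

Fix the index $j$ used at time $n$ and write $\Delta=\Delta_j$. By Markov's inequality and Lemma S1, the event $\mathcal G$ on which
$$\|\Delta\|_\Sigma\le C\sigma\sqrt{K/n},\qquad \delta(P_2),\delta(J_*)\le C\sqrt{K/m}\le0.01$$
fails with probability at most $5e^{-4K}\le0.1e^{-u}$. Note that $\Delta$, the block $P_2$ and the observations in $J_*$ are mutually independent.

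**Step 2: one comparison.** Let $|T|=k$ and $t=|S\setminus T|\ge1$, and let $V$ be the set used to compare $S$ with $T$. By (3),
$$\sum_{l\in S}|b_l^V|-\sum_{l\in T}|b_l^V|\ge4t\tau-\max_s s^T(b^V-\beta_V^*).\tag{7}$$
Here $s$ ranges over the $2^t$ vectors that equal $-\operatorname{sign}\beta^*$ on $S\setminus T$, have entries $\pm1$ on $T\setminus S$, and vanish elsewhere.

Fix $s$. Put $m'=m-|V|+2\le m$ and $a=(m'/m)G_{VV}^{-1}s$. With all vectors and matrices restricted to $V$, which contains the support of $\Delta$,
$$s^T(b^V-\beta^*)=a^Te_{J_*}+a^T(\hat\Sigma_{J_*}-\Sigma)\Delta+\tilde s^T(m'W^{-1}-I)\tilde\Delta,\tag{8}$$
where $\tilde s=\Sigma^{-1/2}s$, $\tilde\Delta=\Sigma^{1/2}\Delta$ and $W=m\Sigma^{-1/2}G\Sigma^{-1/2}$. We have $\|\tilde s\|^2\le2t/\lambda$, and $\|a\|_\Sigma\le\|\tilde s\|/0.99$ on $\mathcal G$.

Condition on all predictors and on the first $n_j$ responses. On $\mathcal G$, the first term of (8) is then sub-Gaussian with squared parameter
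$$\frac{\sigma^2a^T\hat\Sigma_{J_*}a}{|J_*|}\le\frac{1.01}{0.99^2}\cdot\frac{16}{15}\cdot\frac{2t\sigma^2}{n\lambda}\le\frac{2.2\,t\sigma^2}{n\lambda}.$$
It exceeds $3.64\,t\tau$ with probability at most $e^{-3tu}$.

On $\mathcal G$, each of the other two terms is at most
$$C\|\tilde s\|\,\|\Delta\|_\Sigma\sqrt{tu/m}\le Ct\tau\sqrt{K/m},\tag{9}$$
outside an event of probability $e^{-10tu}$. To see this, consider two cases.

- If $tu>K$, the bound follows from the bounds on $\delta(J_*)$ and $\delta(P_2)$, together with $1-m'/m\le3k/m$.
- If $tu\le K$, apply Bernstein's inequality to the second term, given the first $n_j$ observations. For the third term, condition on $\Delta$ and choose $O$ whose two columns span a plane containing $\tilde s$ and $\tilde\Delta$. Then $m'O^TW^{-1}O$ is the inverse of an average of $m'\ge m/2$ outer products of standard Gaussian vectors in $\mathbb R^2$. By Bernstein's inequality, it is within $C\sqrt{tu/m}$ of the identity with the required probability.

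For large $C_0$, the sum (8) is thus at most $3.7t\tau$.

**Step 3: all comparisons.** For each $t$ there are $\binom kt\binom{p-k}t2^t\le(p^2/2)^t$ pairs $(T,s)$. Since $e^u\ge p\ge2$,
$$\sum_{t\ge1}(p^2/2)^t\big(e^{-3tu}+2e^{-10tu}\big)\le0.7e^{-u}.$$
So with probability at least $1-0.8e^{-u}$, the left side of (7) is at least $0.3t\tau$ for every $T\ne S$. Then $S$ wins the tournament. ∎

*Proof of Remark 4.1.* Restrict Start and (4) to the ball $\|\beta\|\le2^L$, which contains $\beta^*$. Round the stored observations, the anchors and the summands of each average to multiples of $\varepsilon=2^{-C_1L}$.

Since $u\le n\le2^L$, all observed entries are at most $2^{5L}$ in magnitude, except with probability $0.1e^{-u}$. On this event every stored number has $O(L)$ bits. Add the bound on the entries of $P_1$ and $P_3$ to $\mathcal E$. The independence relations used above are unchanged.

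Rounding changes each objective by at most $\varepsilon2^{CL}$ on the ball, so it adds at most $\sqrt\varepsilon\,2^{CL}$ to (6) and to the bound for Start. It changes (5) by at most $\varepsilon2^{CL}$, because $G_{VV}\succeq0.99\lambda I$. Both $\sigma\sqrt{K/n}$ and the margin $0.3\tau$ are at least $2^{-CL}$. A large $C_1$ therefore preserves the proof. ∎

### S2 Proofs of Proposition 4.1 and Theorem 4.2

Constants in this section do not depend on $\gamma$. Note that $\lambda\le1$ and $\sqrt{u/m}\le\gamma\rho$.

*Proof of Proposition 4.1.* The set $\mathcal T=\{\Sigma^{1/2}w:\|w\|_\Sigma+\rho\|w\|_1\le1\}$ has Gaussian width at most $C\sqrt u/\rho$. By the matrix deviation inequality and homogeneity, for small $\gamma$, with probability at least $1-2e^{-2u}$,
$$\big|\|w\|_H-\|w\|_\Sigma\big|\le10^{-3}(\|w\|_\Sigma+\rho\|w\|_1)\quad\text{for all }w.\tag{10}$$
Condition on a block $P_1$ that satisfies (10).

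Every $w$ in Algorithm 2 has $\|w\|_1\le1$ and $|w_l|\le\|w\|_\Sigma/\sqrt\lambda$. If $\|w\|_H\le\rho$, then (10) gives $\|w\|_\Sigma\le2\rho$. Otherwise $\|w\|_H^2$ and $\|w\|_\Sigma^2$ agree within a factor $1.0041$. In either case the vector $a$ chosen in step 2 satisfies
$$\|a\|_\Sigma\le1.01/\sqrt\lambda,\qquad w^T(\mathbf 1_l-\Sigma a)\le2\rho/\sqrt\lambda=2\gamma/k.\tag{11}$$
The first claim follows by convexity of the norm.

Given the past, an increment of $R$ has mean $\mathbf 1_l-\Sigma a$. Its coordinates have sub-exponential norm at most $C/\sqrt\lambda$. Let $\Phi=\sum_i\cosh(\eta R_i)$. Since $\eta\le\gamma\sqrt\lambda$, a second-order expansion of the exponential and (11) give
$$E[\Phi_{\rm new}\mid\text{past}]\le\Phi\big(1+\eta w^T(\mathbf 1_l-\Sigma a)+C\eta^2/\lambda\big)\le\Phi\,e^{C\eta\gamma/k}.$$
Initially $\Phi=p$, and always $e^{\eta\|R\|_\infty}\le2\Phi$. By Markov's inequality, with probability at least $1-e^{-4u}$ the final $R$ satisfies
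$$\|R\|_\infty/m\le C\gamma/k+6u/(\eta m)\le C\gamma/k.$$

Finally, $R/m-(\mathbf 1_l-\Sigma a_l)$ is an average of martingale differences. Its coordinates are at most $C\sqrt{u/(m\lambda)}\le C\gamma/k$ in magnitude, except with probability $2pe^{-4u}$. A union bound over $l$ completes the proof. ∎

*Proof of Theorem 4.2.* Condition on blocks $P_1,P_2$ for which Proposition 4.1 holds. Let $J$ be $P_3$, $J_*$ or any epoch $J_i=(n_i,n_{i+1}]$. Apply Bernstein's inequality at level $10u|J|/m$ to the entries of $A(\hat\Sigma_J-\Sigma)$, and also to each $a_l^T\hat\Sigma_{J_*}a_l$. The failure probabilities are summable over the epochs. With probability at least $1-Ce^{-2u}$, for all these $J$ and all $l$,
$$\|A\hat\Sigma_J-I\|_{\max}\le C\gamma/k,\qquad a_l^T\hat\Sigma_{J_*}a_l\le1.02^2/\lambda.\tag{12}$$

For a $k$-sparse anchor $\beta$, the vector $b=\beta+Ag(\beta,J)$ satisfies
$$b-\beta^*=(A\hat\Sigma_J-I)(\beta^*-\beta)+Ae_J.\tag{13}$$
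The first term has sup norm at most $C\gamma\|\beta^*-\beta\|_\infty$. Keeping the $k$ largest entries of $b$ at most doubles its sup-norm error, because a true coordinate is dropped only if a null coordinate is at least as large. For small $\gamma$, Refresh therefore turns an error $z$ into an error at most $z/2+2\|Ae_J\|_\infty$. In particular, the error after Start is at most $\sigma/\sqrt m+4\|Ae_{P_3}\|_\infty$.

By Bernstein's inequality and $p^{1/u}\le e$, the $L^u$ norm of $\|Ae_J\|_\infty$ is at most $C\sigma\sqrt{u/(\lambda|J|)}$. Unrolling the recursion bounds $\|\beta^*-\beta_j\|_\infty$ by a variable whose $L^u$ norm is at most $C\sigma\sqrt{u/(\lambda n_j)}\le C\tau$. By Markov's inequality, outside an event of probability $e^{-2u}$, the first term of (13) in the call to Select is at most $C\gamma\tau\le0.01\tau$.

Given the predictors, (12) shows that $a_l^Te_{J_*}$ is sub-Gaussian with parameter $1.054\,\sigma/\sqrt{n\lambda}$. Also $k\le\sqrt p$, since $k^2\le m\le p$. Hence, except with probability
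$$2pe^{-2.02u}+\sqrt p\,e^{-1.52u}\le3e^{-1.02u},$$
we have $|a_l^Te_{J_*}|\le2.12\tau$ off $S$ and $\operatorname{sign}(\beta_l^*)\,a_l^Te_{J_*}\ge-1.84\tau$ on $S$. Then $|b_l|\le2.13\tau$ off $S$ and $|b_l|\ge2.15\tau$ on $S$.

The total failure probability is at most $Ce^{-2u}+3e^{-1.02u}$. This is at most $e^{-u}$ for small $\gamma$, because $e^u\ge p\ge m\ge\gamma^{-4}/2$. ∎

### S3 Proof of Theorem 4.3

The predictors will be split into about $p/k$ groups, each containing one nearly exact linear relation. The response depends on the residual of one relation. We first show that testing a single group is costly, and then add the costs over the groups.

Put $d=k-1$, $r=\lfloor d/8\rfloor$ and $q=\lfloor d/4\rfloor$. The hypothesis $k\le n\le ck^2$ lets us assume that $d$ is large. Let $Z$ be an $r\times d$ standard Gaussian matrix. Enclosing the image of the unit cube in a box gives
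$$E\operatorname{vol}(Z[0,1]^d)\le d^r.\tag{14}$$
For an absolutely continuous measure $\nu$ on $[0,1)^d$, let $p_Z$ denote the density of its image under $Z$.

**Lemma S2.** *Suppose $\nu$ has mass at most $\alpha\le1$, and $\nu(Q)\le2^{-sd/2}$ for every dyadic cube $Q$ of side $2^{-s}$. Then $E\int p_Z^q\le(d^d\sqrt\alpha)^q$.*

*Proof.* Write $\int p_Z^q=\int p_Z(Z\theta_1)^{q-1}\nu(d\theta_1)$, and express $p_Z$ as a limit of averages over small balls. Let $D_i$ be the distance from $\theta_i$ to the affine span of $\theta_1,\dots,\theta_{i-1}$. Given the preceding projected differences, $Z(\theta_i-\theta_1)$ is Gaussian with covariance $D_i^2I$, so its density is at most $D_i^{-r}$. Fatou's lemma gives
$$E\int p_Z^q\le\int\prod_{i=2}^qD_i^{-r}\,d\nu^{\otimes q}.$$

Let $\mathcal A$ be an affine subspace of dimension at most $q$. The points of the cube within $2^{-s}$ of $\mathcal A$ are covered by $(3\sqrt d\,2^s)^q$ balls of radius $2^{1-s}$. Each ball meets at most $5^d$ dyadic cubes of side $2^{-s}$. These points therefore have mass at most $d^d2^{-2rs}$, and
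$$\nu\{\operatorname{dist}(\cdot,\mathcal A)\le z\}\le(2d)^dz^{2r}\qquad\text{for all }z>0.$$
Consequently
$$\int\operatorname{dist}(\theta,\mathcal A)^{-r}d\nu\le\int_0^\infty\min\{\alpha,(2d)^dx^{-2}\}\,dx\le d^d\sqrt\alpha.$$
Integrate over $\theta_q,\dots,\theta_1$ in that order. ∎

**Protocols.** Let $\theta$ be uniform on $[1,2)^d$, and let $Q_s$ be the dyadic cube of side $2^{-s}$ containing it. There are $B\le d$ rounds. Round $t$ has input
$$X_t=(Z_t,\ Z_t\theta+\xi_t),$$
where the $Z_t$ are copies of $Z$, the $\xi_t$ have arbitrary laws, and $\theta$ and all $Z_t,\xi_t$ are independent. A message $\omega_t$ from a finite set is drawn with probability $\kappa_\pi(\omega\mid X_t)$, where $\pi=\Pi_{t-1}=(\omega_1,\dots,\omega_{t-1})$.

The protocol has *cost $\Gamma$* if there are numbers $c_\pi(\omega)\ge0$ whose sum along every possible history is at most $\Gamma$, and
$$\sum_\omega e^{-c_\pi(\omega)}\bar\kappa_\pi(\omega)\le1,\qquad\text{where }\bar\kappa_\pi(\omega)=\sup_X\kappa_\pi(\omega\mid X).\tag{15}$$
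Let $\mu_t$ be the posterior of $\theta$ given $\Pi_t$, and let $f_t$ be its density.

**Lemma S3.** *For each $t\le B$, $P(f_t(\theta)>e^D)\le d^{-2}$, where $D=C(\Gamma/d+Bd\log d)$.*

*Proof.* By (15), $\sum_\pi\sup_\theta P(\Pi_t=\pi\mid\theta)\le e^\Gamma$. Hence $\|f_t\|_\infty\le d^4e^\Gamma$, except with probability $d^{-4}$. Define
$$F_t(\theta)=\max_{s\ge0}2^{sd/2}\mu_t(Q_s)\ge1,$$
and let $Q^t(\theta)$ be the largest maximizing cube. Under the bound on $\|f_t\|_\infty$, its level satisfies $2^{sd/2}\le d^4e^\Gamma$, so only $\Gamma+2$ levels can occur. Put $\varepsilon=d^{-4}/(\Gamma+2)$.

With $Q=Q^t(\theta)$, $\pi=\Pi_t$ and $\omega=\omega_{t+1}$, Bayes' rule gives
$$\frac{f_{t+1}(\theta)}{F_{t+1}(\theta)}\le\frac{f_t(\theta)}{F_t(\theta)}\cdot\frac{P(\omega\mid\pi,\theta)}{P(\omega\mid\pi,\theta\in Q)}.\tag{16}$$
Fix $\pi$ and $Q$, and set $\alpha_\omega=\varepsilon^2d^{-4d}e^{-2c_\pi(\omega)/q}$. Let $E_\omega$ be the set of $\theta$ with $Q^t(\theta)=Q$ for which the last ratio exceeds $1/\alpha_\omega$.

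Restrict $\mu_t/\mu_t(Q)$ to $E_\omega$ and rescale $Q$ to the unit cube. The resulting measure has mass at most $\alpha_\omega$ by Markov's inequality. It satisfies the cube condition of Lemma S2 because $Q$ is maximizing at every point of $E_\omega$. Call its projected density $p_{\omega,Z}$.

Given $\xi_{t+1}$, the input is a function of $Z$ and the projected point. Jensen's inequality for $\kappa_\pi$, followed by Hölder's inequality with (14), gives
$$\begin{aligned}P(\theta\in E_{\omega_{t+1}}\mid\pi,\theta\in Q)&\le E\int\Big(\sum_\omega\bar\kappa_\pi(\omega)\,p_{\omega,Z}^q\Big)^{1/q}\\&\le d^r\Big(\sum_\omega\bar\kappa_\pi(\omega)\,(d^d\sqrt{\alpha_\omega})^q\Big)^{1/q}\le\varepsilon.\end{aligned}$$
Summing over the cubes of all possible levels, with weights $\mu_t(Q)$, bounds the exceptional probability by $d^{-4}$. Since $f_0=F_0=1$, iteration of (16) gives, outside the exceptional events,
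$$\log(f_t/F_t)\le2\Gamma/q+B\big(4d\log d+2\log(1/\varepsilon)\big).$$

For each level $s$, the event $f_t(\theta)<\varepsilon2^{sd}\mu_t(Q_s)$ has probability at most $\varepsilon$. Outside these events, $F_t^2\le f_t/\varepsilon$, and so $f_t\le(f_t/F_t)^2/\varepsilon$. Finally, $\log(1/\varepsilon)\le6\log d+\Gamma/d^2$ and $B\le d$, which gives the stated $D$. The total exceptional probability is at most $2(B+1)d^{-4}\le d^{-2}$. ∎

**Lemma S4.** *Suppose $\nu$ has mass at most 1 and density $f\le F$, where $F\ge1$. Let $\varphi$ be the $N(0,v^2I_r)$ density, with $v\le d^{-8}F^{-2/d}$. Then*
$$E\int(p_Z-p_Z*\varphi)_+\le2d^{-2}.$$

*Proof.* Put $R=d^4F^{2/d}$. Define $\psi$ by taking $\hat\psi$ to be the convolution of the indicators of the balls of radii $rR$ and $(r+1)R$ in $\mathbb R^r$, divided by the volume of the smaller ball. Then $0\le\hat\psi\le1$, and $\hat\psi=1$ on the ball of radius $R$.

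Since $\psi$ is a product of two band-limited functions, Cauchy–Schwarz and Plancherel give, for every unit direction $z$,
$$\|\partial_z\psi\|_1\le(2r+1)R\,(1+1/r)^{r/2}.$$
Thus $\|\psi-\psi*\varphi\|_1\le d^2Rv\le d^{-2}$.

Next, $\hat p_Z(w)=\hat f(Z^Tw)$ and $Z^Tw\sim N(0,\|w\|^2I_d)$. Bounding this Gaussian density by its maximum and using Plancherel gives $E|\hat p_Z(w)|^2\le(2\pi)^{d/2}F\|w\|^{-d}$. Integration over $\|w\|>R$ yields
$$E\|p_Z-p_Z*\psi\|_2^2\le(2\pi)^{d/2}FR^{-d/2}=(2\pi)^{d/2}d^{-2d}.$$

With $\chi=p_Z-p_Z*\psi$, we have
$$p_Z-p_Z*\varphi=(\chi-\chi*\varphi)+p_Z*(\psi-\psi*\varphi).$$
The positive part of the left side vanishes outside $Z[0,1]^d$. The first term on the right has $L^2$ norm at most $\|\chi\|_2$. By (14) and Cauchy–Schwarz, its expected $L^1$ norm on that set is at most $d^{-2}$. The second term has $L^1$ norm at most $d^{-2}$. ∎

**Lemma S5.** *Run one protocol of cost $\Gamma$ with two noise sequences $(\xi_t^0)$ and $(\xi_t^1)$. If*
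$$L\ge CB(\Gamma/d^2+B\log d),\tag{17}$$
*then the total variation distance between the two laws of $\Pi_B$ is at most*
$$\sum_{t\le B}\sum_{i=0,1}\big(5d^{-2}+d^{-8}2^LE\|\xi_t^i\|\big).$$

*Proof.* Let $F=d^2e^D$, and let $h$ be the least integer with $2^{-h/2}\le d^{-8}F^{-2/d}$. By (17), $Bh\le L$. Let $\mathrm{TV}_t$ be the distance between the two laws of $(\Pi_t,Q_{(B-t)h})$. Then $\mathrm{TV}_0=0$.

Fix $t<B$, put $s=(B-t-1)h$, and work under either noise sequence. Given $(\Pi_t,Q_s)$, the position of $\theta$ in $Q_s$, rescaled to the unit cube, has density $2^{-sd}f_t/\mu_t(Q_s)$. This exceeds $F$ only if $f_t(\theta)>e^D$ or $\mu_t(Q_s)<d^{-2}2^{-sd}$. Each of these events has probability at most $d^{-2}$.

Apply Lemma S4 to the part of the density below $F$. It follows that adding independent noise $\xi'\sim N(0,2^{-2s-h}I)$ to the labels changes the law of $(\Pi_t,Q_s,X_{t+1})$ by at most $4d^{-2}$.

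Next replace the labels $Z_{t+1}\theta+\xi_{t+1}+\xi'$ by $Z_{t+1}\tilde\theta+\xi'$, where $\tilde\theta$ is the lower corner of $Q_{s+h}$. This shifts the mean of a Gaussian vector, so it changes the law by at most
$$2^{s+h/2}E\|Z_{t+1}(\theta-\tilde\theta)+\xi_{t+1}\|\le d^{-8}\big(d+2^LE\|\xi_{t+1}\|\big).$$

After these two changes, $(\Pi_{t+1},Q_s)$ is generated from $(\Pi_t,Q_{s+h})$ by a kernel that is the same for both noise sequences. So $\mathrm{TV}_{t+1}$ exceeds $\mathrm{TV}_t$ by at most the sum of the errors for the two sequences. Sum over $t$. ∎

**The hard models.** Let $N=\lfloor p/k\rfloor\ge2$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[1,2)^d$. In each observation, group $j$ consists of the $k$ predictors
$$\big(2^Lz_j,\ 2^Lz_j^T\theta_j+\zeta_j\big),\qquad z_j\sim N(0,I_d),\quad\zeta_j\sim N(0,1),$$
with all $z_j,\zeta_j$ independent. Any remaining predictors are independent standard Gaussians.

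Under $\mathbb P_j$, let $y=\zeta_j+\epsilon$. Then $\beta^*=(-\theta_j,1)$ on group $j$, and $\beta^*=0$ elsewhere. A linear form with coefficients $(a,a')$ on group $j$ has variance $4^L\|a+a'\theta_j\|^2+a'^2$. Since $\|\theta_j\|^2\le4d$, the eigenvalue bounds of the theorem hold. Under a reference law $\mathbb P_0$, let $y\sim N(0,1+\sigma^2)$ be independent of everything else.

Split the stream into $B=\lceil n/r\rceil\le11n/k$ batches of size $r$, adding ignored observations at the end if needed. Then $B\le d$ for small $c$. Let $W=(W_1,\dots,W_B)$ be the states after the batches, $Y$ the responses, and $X^j$ the data of group $j$ divided by $2^L$.

**Information per group.** Under $\mathbb P_0$, consider the conditional mutual information $\mathcal I_j=\mathcal I(X^j;W\mid Y,\theta_{-j})$. The chain rule and data processing give
$$\mathcal I_j\le\mathcal I(\theta_j;X^j)+\mathcal I(X^j;W\mid Y,\theta_1,\dots,\theta_N).$$
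By the Gaussian maximum-entropy bound, the first term is at most $\frac d2\log(1+Br4^L)\le dL$. The groups are conditionally independent, so the second terms sum to at most the entropy of $W$, which is at most $BM$. Thus
$$\frac1N\sum_j\mathcal I_j\le BM/N+dL.\tag{18}$$

**Reduction to a protocol.** Fix $j$ and condition on $(Y,\theta_{-j})$, whose law is the same under $\mathbb P_0$ and $\mathbb P_j$. The batches $X_t^j$ are then protocol inputs, with noise $\xi_t$ equal to $2^{-L}$ times the values of $\zeta_j$ in the batch. The two measures differ only in the law of this noise. Averaging over the other groups gives transition probabilities $\kappa_t(W_t\mid W_{t-1},X_t^j)$ common to both measures.

Let $\kappa_t^0(\cdot\mid W_{<t})$ be the conditional law of $W_t$ under $\mathbb P_0$, and set
$$\iota_t=\log\frac{\kappa_t(W_t\mid W_{t-1},X^j_t)}{\kappa_t^0(W_t\mid W_{<t})},\qquad h_t=1+\lfloor(\iota_t)_+\rfloor.$$
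Here $h_t=\infty$ if the denominator vanishes. Taking expectations also over $(Y,\theta_{-j})$, we have $E_0\sum_t\iota_t=\mathcal I_j$ and $E_0(\iota_t)_-\le E_0e^{-\iota_t}\le1$. Hence $E_0\sum_th_t\le\mathcal I_j+2B$.

Put $\Gamma_0=10(BM/N+3dL)$. The protocol sends $(W_t,h_t)$ at cost $2h_t$ as long as $\sum_{i\le t}h_i\le\Gamma_0$. When this first fails, it sends "stop" at cost 1, and it repeats "stop" afterwards at cost 0. A message $(w,h)$ has probability at most $e^h\kappa_t^0(w\mid W_{<t})$ for every input. Since $\sum_{h\ge1}e^{-h}+e^{-1}<1$, condition (15) holds, and the cost is $\Gamma=2\Gamma_0+1$.

Suppose (17) holds. Apply Lemma S5 to the event that the protocol stops or the method outputs group $j$. Average over $(Y,\theta_{-j})$, using $2^LE\|\xi_t\|\le\sqrt r$ under both measures. This gives
$$\tfrac34\le\mathbb P_0(\text{the output is group }j)+\mathbb P_0(\text{protocol }j\text{ stops})+12/d.$$
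Now average over $j$. By (18) and Markov's inequality, we obtain $3/4\le1/2+1/10+12/d$, which is false for large $d$.

Therefore (17) fails, and so
$$L<C\Big(\frac{B^2M}{Nd^2}+\frac{BL}{d}+B^2\log d\Big).$$
The hypotheses on $n$ and $L$ make the last two terms contribute at most $L/2$. Hence $M\ge cNd^2L/B^2\ge c\,pkL(k/n)^2$. ∎

*Proof of Corollary 4.1.* Here $K\le2k\log(ep/k)$, so the upper bound follows from Remark 4.1. For the lower bound, apply Theorem 4.3 with $\sigma=1/p$ and with $\lfloor L/4\rfloor$ in place of $L$. Its hypotheses hold because $n\asymp k\log(ep/k)$ and $k\ge C\log p$. Its models satisfy (3) with $\lambda=1/(8k)$. They have precision $L$, because $\log(ep/k)\log n\ge\log p$. ∎
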